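\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Qk}{\mathbf{Q}}
\newcommand{\Gk}{\mathbf{G}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Near-offline smoothing accuracy at bounded mean lag in additive-noise and finite state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long an online smoother must wait before its mean squared error is within a factor $1+\eta$ of that of the offline smoother. Building on the adaptive-lag smoother of Alenl\"ov and Olsson, we give a stopping rule that sets its own tolerance and attains this factor in every state-space model. Our main theorem concerns additive-noise models on $\R^d$ in which the whole state is observed in noise, and the state noise has a positive density with tails not much lighter than those of the observation noise. Nondegenerate Gaussian noises qualify. In this class the mean lag is $\mathcal{O}(1+\log(1/\eta))$, with a constant that depends only on the noise. The nonlinear dynamics, the initial distribution and the square-integrable objective function are arbitrary. A similar bound, uniform over all transition matrices, holds for a fixed-tolerance rule in stationary finite-state models with linearly independent, overlapping emission distributions. By contrast, every fixed lag loses an unbounded factor, both under Gaussian noise and in finite-state models with distinct, equivalent emissions. For exponential-power noises and for equivalent emissions we also show that the tail and independence conditions cannot be dropped. All results concern exact recursions and data generated by the model.
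\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{state-space} model (SSM) describes a Markov chain $\{X_t\}$ that is seen only through noisy measurements $\{Y_t\}$. For an objective function $h$, the best mean-square estimate of $h(X_s)$ available at time $t\ge s$ is the marginal smoothing expectation $\phi_{s\mid t}h$. It improves as $t$ grows, but an online algorithm has to stop revising it at some time $\tau$. The lag $\tau-s$ determines both the delay of the output and the number of estimates kept in memory.

For a stopping time $\tau\ge s$ of the observations, define the risks
\[
R_s(\tau):=\E\big[(h(X_s)-\phi_{s\mid\tau}h)^2\big],\qquad R_s:=R_s(\infty).
\]
Thus $R_s$ is the risk of the offline smoother, which sees the whole record. Given $\eta\in(0,1]$, we look for rules with
\begin{equation}\label{eq:goal}
R_s(\tau)\le(1+\eta)R_s\qquad\text{and}\qquad \E[\tau-s]\le\Lambda(\eta),
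\end{equation}
where $\Lambda(\eta)$ depends neither on the dynamics of the state nor on $h$.

\begin{remark}
A relative guarantee matters when $R_s$ is small, as it is for rare events and rare changes of regime. If $h$ is an indicator function, the inequalities $p(1-p)\le p\wedge(1-p)\le 2p(1-p)$ show that \eqref{eq:goal} also bounds the error probability of the decision made at time $\tau$ by $2(1+\eta)$ times that of the offline decision.
\end{remark}

\subsection{Previous work}

The classical choice is a fixed lag, $\tau=s+\Delta$; see \cite{AM} for linear models and \cite{KS,OCDM} for particle methods. Its analysis rests on forgetting properties of the model. These are known under strong mixing \cite[Sec.~4.3]{CMR}, without rates for ergodic signals with nondegenerate observations \cite{vH}, and for certain nonergodic additive-noise models with Lipschitz dynamics \cite{DGLM}. Golowich, Moitra and Rohatgi \cite{GMR} proved exponential forgetting for arbitrary finite-state dynamics under the observability condition of \cite{EKM}. Kim and Mehta \cite{KM} and Mehta \cite{Me} derive filter stability from the decay of a variance, with rates governed by Poincar\'e constants that depend on the dynamics. An exponential bound on the absolute error leads to a lag of order $\log(1/(\eta R_s))$, which is unbounded as $R_s\to0$.

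Alenl\"ov and Olsson \cite{AO} proposed to let the data choose the lag. Their smoother stops when the filter variance of a backward statistic falls below a tolerance $\varepsilon$ set by the user. For strongly mixing models and bounded objective functions, they bound its memory by $\mathcal{O}(\log(1/\varepsilon))$ in the limit of many particles. The constant depends on the mixing rate, and the effect of $\varepsilon$ on accuracy is left open. An information-theoretic choice of lag for conditionally Gaussian systems appears in \cite{ACL}. The idea that a data-dependent sample size can outperform a fixed one goes back to Wald \cite{Wa}.

For a finite chain that switches at a small rate $\lambda$, the filtering error is of order $\lambda\log(1/\lambda)$ \cite{KZ}, and smoothing removes the logarithm \cite{SAD}; see also \cite{KN} for recent risk bounds in slowly mixing Gaussian models. We know of no earlier result of the form \eqref{eq:goal} that holds uniformly over the dynamics.

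\subsection{Our contribution}

We first remove the tolerance from the rule of \cite{AO}. Each prediction step destroys part of the variance of the backward statistic, and no later observation can recover that part. We stop when the remaining variance is at most $\eta$ times the variance destroyed so far. This rule satisfies the first inequality in \eqref{eq:goal} in every SSM (Proposition~\ref{prop:risk}).

The main result is that it also satisfies the second inequality in the standard nonlinear model
\begin{equation}\label{eq:additive}
X_t=f_t(X_{t-1})+U_t,\qquad Y_t=X_t+V_t
\end{equation}
on $\R^d$, under conditions on the noise densities alone. The mean lag is at most $C(1+\log(1/\eta))$, and the same $C$ works for all measurable $f_t$, all initial distributions and all square-integrable $h$ (Theorem~\ref{thm:additive}). The dynamics may be discontinuous, metastable or explosive. The proof rests on a conditional Poincar\'e inequality that is required to hold only with probability one half.

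Second, we prove \eqref{eq:goal} for the rule of \cite{AO} with $\varepsilon=\eta R_s$, uniformly over all stationary chains on a finite set, when the emission distributions are linearly independent and overlap (Theorem~\ref{thm:finite}).

Finally, we show that a random lag is essential. No fixed lag attains any constant factor uniformly over the dynamics, either in \eqref{eq:additive} with Gaussian noise or in finite-state models with distinct, equivalent emissions (Theorem~\ref{thm:fixed}). Theorem~\ref{thm:necessary} shows that our conditions are necessary within two natural families.

\subsection{Outline}

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:algo} presents the stopping rule. The bounds on the lag are stated in Section~\ref{sec:theory} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} concludes, and the Appendix contains the proofs.

\section{Preliminaries}
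\label{sec:prel}

We write $\Var$ and $\sd$ for variance and standard deviation, $\log_+x:=\max(\log x,0)$, and $\|\mu\|$ for the total mass of $|\mu|$ when $\mu$ is a signed measure. Two distributions are called equivalent if they have the same null sets.

Let $\mathsf{X}$ and $\mathsf{Y}$ be standard Borel spaces. The state process is a Markov chain with $X_t\sim\Qk_t(X_{t-1},\cdot)$. Given the states, the observations are independent with $Y_t\sim\Gk_t(X_t,\cdot)$. Time runs either over $\mathbb{N}$, with an arbitrary initial distribution, or over $\mathbb{Z}$. We call the model \emph{stationary} if time runs over $\mathbb{Z}$, the kernels do not depend on $t$, and every $X_t$ has the same law $\chi$.

Let $\F_t:=\sigma(Y_u:u\le t)$, let $\phi_t$ be the law of $X_t$ given $\F_t$, and let $\phi_{s\mid t}h:=\E[h(X_s)\mid\F_t]$ for $t\le\infty$. We always assume that $\E[h(X_s)^2]<\infty$. Since $\phi_{s\mid\tau}h$ is the best $\F_\tau$-measurable estimator, lower bounds on $R_s(\tau)$ apply to all such estimators.

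The backward statistics of \cite{DDS,AO} are $T_{s\mid s}:=h$ and
\begin{equation}\label{eq:T}
T_{s\mid t+1}(x):=\E[T_{s\mid t}(X_t)\mid\F_t,\,X_{t+1}=x],\qquad t\ge s.
\end{equation}
Put $Z_t:=T_{s\mid t}(X_t)$. By the Markov property,
\begin{equation}\label{eq:reverse}
Z_t=\E[h(X_s)\mid\mathcal{G}_t],\qquad \mathcal{G}_t:=\F_\infty\vee\sigma(X_u:u\ge t),
\end{equation}
so $\{Z_t\}_{t\ge s}$ is a reverse martingale. Its variances under the filter and the predictor are
\[
\sigma^2_{s\mid t}:=\Var(Z_t\mid\F_t),\qquad \bar\sigma^2_{s\mid t+1}:=\Var(Z_{t+1}\mid\F_t).
\]
Up to the treatment of ties, the ideal algorithm of \cite{AO} stops at
\[
\tilde\tau_s(\varepsilon):=\inf\{t\ge s:\sigma^2_{s\mid t}\le\varepsilon\}.
\]

\section{Self-calibrating adaptive-lag smoothing}
\label{sec:algo}

\subsection{The algorithm}

By \eqref{eq:reverse}, the variance lost in the prediction step at time $t$ is
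\[
\ell_{s\mid t}:=\sigma^2_{s\mid t}-\bar\sigma^2_{s\mid t+1}=\E[(Z_t-Z_{t+1})^2\mid\F_t]\ge0.
\]
Let $L_{s\mid t}:=\sum_{u=s}^{t-1}\ell_{s\mid u}$ be the accumulated loss. Since $\E[\sigma^2_{s\mid t+1}\mid\F_t]\le\bar\sigma^2_{s\mid t+1}$,
\begin{equation}\label{eq:super}
\{\sigma^2_{s\mid t}+L_{s\mid t}\}_{t\ge s}\ \text{is a supermartingale with respect to }\{\F_t\}.
\end{equation}
Our rule, spelled out in Algorithm~\ref{alg}, is
\[
\tau_s(\eta):=\inf\{t\ge s:\sigma^2_{s\mid t}\le\eta L_{s\mid t}\}.
\]
It is unchanged when $h$ is shifted or rescaled, and it requires no knowledge of $R_s$ or of a mixing rate.

\begin{algorithm}[htb]
\caption{Self-calibrating adaptive-lag smoother}
\label{alg}
\begin{algorithmic}[1]
\Require $\eta\in(0,1]$ and objective functions $\{h_t\}$
\State $\mathsf{S}\gets\emptyset$
\For{$t=0,1,2,\ldots$}
  \State compute the predictor and the filter at time $t$
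  \For{$s\in\mathsf{S}$}
    \State compute $T_{s\mid t}$ by \eqref{eq:T}, and its variances $\bar\sigma^2_{s\mid t}$ and $\sigma^2_{s\mid t}$
    \State $L_{s\mid t}\gets L_{s\mid t-1}+\sigma^2_{s\mid t-1}-\bar\sigma^2_{s\mid t}$
  \EndFor
  \State add $t$ to $\mathsf{S}$, with $T_{t\mid t}\gets h_t$ and $L_{t\mid t}\gets0$
  \State for each $s\in\mathsf{S}$ with $\sigma^2_{s\mid t}\le\eta L_{s\mid t}$, output $\phi_tT_{s\mid t}$ and remove $s$ from $\mathsf{S}$
\EndFor
\end{algorithmic}
\end{algorithm}

The accuracy of both rules follows from elementary martingale arguments. If a rule never stops, its output is understood to be $\phi_{s\mid\infty}h$.

\begin{proposition}\label{prop:risk}
In every SSM, $\E[L_{s\mid\infty}]\le R_s$, and
\[
R_s(\tau_s(\eta))\le(1+\eta)R_s,\qquad R_s(\tilde\tau_s(\varepsilon))\le R_s+\varepsilon.
\]
\end{proposition}

The difficulty in \eqref{eq:goal} therefore lies in bounding the lag.

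\subsection{Example: linear Gaussian SSMs}
\label{ssec:linear}

Consider the stationary scalar model \eqref{eq:additive} with $f_t(x)=ax$, $0<|a|<1$, nondegenerate Gaussian noise and $h(x)=x$. Let $P<\bar P$ be the filter and predictor variances and put $\kappa:=aP/\bar P$. Then $T_{s\mid s+j}$ is affine with slope $\kappa^j$. The usual smoothing recursion \cite{AM} gives $R_s=(P-\kappa^2\bar P)/(1-\kappa^2)<P$, and
\[
\sigma^2_{s\mid s+j}=\kappa^{2j}P,\qquad L_{s\mid s+j}=(1-\kappa^{2j})R_s,\qquad \Var(X_s\mid\F_{s+j})=R_s+\kappa^{2j}(P-R_s).
\]
Here the accumulated loss converges to the offline risk. By Jensen's inequality, every stopping time satisfies
\[
R_s(\tau)-R_s\ge(P-R_s)\,|\kappa|^{2\E[\tau-s]}.
\]
A mean lag of order $\log(1/\eta)$ is thus unavoidable, even in this model.

\section{Theory}
\label{sec:theory}

\subsection{Additive-noise models with arbitrary dynamics}

The following assumption is somewhat more general than \eqref{eq:additive}, as it lets the noise depend on the state.

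\begin{assumption}\label{ass:additive}
$\mathsf{X}=\mathsf{Y}=\R^d$, and $\Qk_t$ and $\Gk_t$ have Lebesgue densities $q_t$ and $g_t$. There are measurable maps $f_t$, nonincreasing functions $q_\pm:[0,\infty)\to(0,\infty)$ with $\int_{\R^d} q_+(|u|)\,\rmd u<\infty$, a function $F:[0,\infty)\to[0,1]$, finite constants $\bar g$ and $c_0$, and an integer $k\ge1$ such that, for all $t$, $x$, $x'$ and $r\ge0$:
\begin{itemize}
\item[(i)] $q_-(|x'-f_t(x)|)\le q_t(x,x')\le q_+(|x'-f_t(x)|)$;
\item[(ii)] $g_t\le\bar g$ and $\int_{|y-x|\ge r}g_t(x,y)\,\rmd y\le F(r)$;
\item[(iii)] $F(r)^k\le c_0\,q_-(4r)$.
\end{itemize}
\end{assumption}

We call $(d,q_\pm,F,\bar g,c_0,k)$ the \emph{noise characteristics}. They do not involve $f_t$. Since $k$ may be large, (iii) compares the two tails only on a logarithmic scale and up to a constant factor. In particular, the observation noise may be much larger than the state noise. The assumption holds in \eqref{eq:additive} for Gaussian noises with any nonsingular covariance matrices, for two Laplace noises, and for Student state noise with Gaussian, Laplace or Student observation noise.

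\begin{lemma}\label{lem:poincare}
Under Assumption~\ref{ass:additive}, let $m:=4k+1$. There is $K<\infty$, depending only on the noise characteristics, such that for all $h$ and all $t\ge s$, almost surely,
\[
\Prob\big(\sigma^2_{s\mid t+m}\le K(L_{s\mid t+m}-L_{s\mid t})\mid\F_t\big)\ge\tfrac12.
\]
\end{lemma}

The idea is to examine each possible trajectory at the time when it is closest to the observations. Staying at distance $r$ for $m$ steps has probability at most $F(r)^m$. By (iii), this is smaller than the probability that the state noise carries a typical trajectory over that distance in one step. Any disagreement about $h$ that typically survives $m$ observations therefore already contributes to the loss.

\begin{theorem}\label{thm:additive}
Under Assumption~\ref{ass:additive} there is $C<\infty$, depending only on the noise characteristics, with the following property. For all maps $f_t$, all initial distributions, all $s$, all $h$ with $\E[h(X_s)^2]<\infty$ and all $\eta\in(0,1]$,
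\[
R_s(\tau_s(\eta))\le(1+\eta)R_s,\qquad \E[\tau_s(\eta)-s]\le C\big(1+\log(1/\eta)\big),
\]
and $\Prob(\tau_s(\eta)-s>j)\le C\eta^{-1/2}e^{-j/C}$ for all $j\ge0$. At every time, the expected number of active estimators in Algorithm~\ref{alg} is at most $C(1+\log(1/\eta))$. Moreover, for all $\varepsilon>0$,
\[
\E[\tilde\tau_s(\varepsilon)-s]\le C\big(1+\log_+(R_s/\varepsilon)\big).
\]
\end{theorem}

By Section~\ref{ssec:linear}, the order $\log(1/\eta)$ is optimal. The last bound may be compared with the memory bound of \cite{AO}. The squared oscillation of $h$ is replaced by the offline risk, which can be arbitrarily smaller, and no mixing rate appears.

\subsection{Finite state spaces and lazy chains}

A finite chain may have arbitrarily small transition probabilities, so there is no state noise to rely on. Stationarity takes its place. A rare transition could equally well have occurred slightly earlier or later, so it contributes to the offline risk at the order of its probability.

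\begin{assumption}\label{ass:finite}
The model is stationary, and there are $\gamma,\alpha\in(0,1]$ such that:
\begin{itemize}
\item[(i)] $\|\mu\Gk\|\ge\gamma\|\mu\|$ for every finite signed measure $\mu$ with $\mu(\mathsf{X})=0$;
\item[(ii)] $\|\Gk(x,\cdot)\wedge\Gk(x',\cdot)\|\ge\alpha$ for all $x,x'\in\mathsf{X}$.
\end{itemize}
\end{assumption}

Condition (i) is the observability condition of \cite{EKM,GMR}. For finite $\mathsf{X}$, it holds for some $\gamma$ exactly when the emission distributions $\Gk(x,\cdot)$ are linearly independent. Gaussian emissions with distinct means and a common nonsingular covariance matrix then satisfy both (i) and (ii).

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{ass:finite} hold, and suppose that either
\begin{itemize}
\item[(a)] $\mathsf{X}$ has $n\ge2$ elements and $\Qk$ is arbitrary, in which case put $\Theta:=(n/\alpha)^{5n^2}$; or
\item[(b)] $\mathsf{X}$ is arbitrary and $\Qk(x,\{x\})\ge\beta>0$ for all $x$, in which case put $\Theta:=4/(\alpha\beta)$.
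\end{itemize}
Then for all square-integrable $h$ and all $\varepsilon>0$,
\[
\E[\tilde\tau_s(\varepsilon)-s]\le\frac{8}{\gamma^2}\left\{2+\log_+\left(\frac{8}{\gamma^2}\sqrt{\frac{\Theta R_s}{\varepsilon}}\right)\right\}.
\]
If $R_s=0$, then $\tilde\tau_s(0)=s$ almost surely. In particular, $\tilde\tau_s(\eta R_s)$ satisfies \eqref{eq:goal} with
\[
\Lambda(\eta)=\mathcal{O}\big(\gamma^{-2}\log\{\Theta/(\gamma\eta)\}\big).
\]
\end{theorem}

In case (a) the chain may be periodic or reducible, and it may evolve on several widely separated time scales.

\section{Lower bounds}
\label{sec:lower}

\subsection{Comparison with fixed-lag smoothing}

\begin{theorem}\label{thm:fixed}
Fix a lag $\Delta\in\mathbb{N}$ and a factor $B<\infty$.
\begin{itemize}
\item[(a)] For any variances $\sigma_U^2,\sigma_V^2>0$ there are bounded measurable $f$ and $h$ such that the stationary scalar model \eqref{eq:additive}, with $f_t=f$ and centred Gaussian noises of these variances, satisfies $R_s(s+\Delta)>BR_s$.
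\item[(b)] Let $\mathsf{X}$ be finite, and let the emission distributions be equivalent and not all equal. Then there are a stationary chain and a function $h$ with $R_s(s+\Delta)>BR_s$.
\end{itemize}
\end{theorem}

Part (b) is essentially the slow-switching phenomenon of \cite{KZ,SAD}, and we include a short proof for completeness. Together with Theorems~\ref{thm:additive} and~\ref{thm:finite}, the result shows that an adaptive lag can have an arbitrarily smaller risk than a fixed lag of the same mean.

\subsection{Necessity of the assumptions}

\begin{theorem}\label{thm:necessary}
Fix $\Lambda<\infty$.
\begin{itemize}
\item[(a)] In the scalar model \eqref{eq:additive}, let the noise densities be proportional to $\exp(-|u/\sigma_U|^{a_U})$ and $\exp(-|v/\sigma_V|^{a_V})$, with $a_U>a_V>0$. For every $B<\infty$ there are an initial distribution and bounded $f_t=f$ and $h$ such that $R_0(\tau)>BR_0$ for every stopping time with $\E[\tau]\le\Lambda$.
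\item[(b)] Let $\mathsf{X}$ be finite, and let the emission distributions be linearly dependent and not all equal. Then there are a stationary chain and a function $h$ such that $R_s(\tau)>\frac43R_s$ for every stopping time with $\E[\tau-s]\le\Lambda$.
\end{itemize}
\end{theorem}

For the noises in (a), Assumption~\ref{ass:additive} holds whenever $a_U\le a_V$. Hence \eqref{eq:goal} is achievable for every $\eta$, uniformly over dynamics, initial distributions and objective functions, if and only if $a_U\le a_V$. Similarly, for finitely many equivalent emission distributions that are not all equal, \eqref{eq:goal} is achievable for every $\eta$, uniformly over stationary chains and objective functions, if and only if these distributions are linearly independent.

\section{Conclusion}
\label{sec:conc}

Under Assumption~\ref{ass:additive}, and for finite chains under Assumption~\ref{ass:finite}, the mean delay needed for nearly offline accuracy is bounded in terms of the noise and the observation mechanism alone. No fixed lag offers such a guarantee, even with Gaussian noise. Adaptivity was introduced in \cite{AO} to avoid tuning the lag, and these results show that it also changes which accuracies are attainable.

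Several questions remain. We have analysed exact recursions in a correctly specified model. In a bootstrap particle filter with the forward smoothing update of \cite{DDS}, the variances $\sigma^2_{s\mid t}$ and $\bar\sigma^2_{s\mid t}$ are naturally estimated by the weighted and unweighted sample variances of the same statistics, but we have not bounded the resulting Monte Carlo error. The constant in Theorem~\ref{thm:additive} has not been optimised, and our proof makes it large when the dimension or the noise ratio is large. Finally, Theorem~\ref{thm:finite} yields \eqref{eq:goal} only if the tolerance is set from $R_s$. We do not know whether Algorithm~\ref{alg} has a uniformly bounded mean lag in that setting as well.

\appendix[Proofs]

We drop the index $s$ from $T$, $\sigma$, $\bar\sigma$, $\ell$ and $L$. For $A\ge0$ and $\varrho\in(0,1)$, splitting the sum at the first $j$ with $A\varrho^j\le1$ gives
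\begin{equation}\label{eq:sum}
\sum_{j\ge0}\min(1,A\varrho^j)\le\frac{2+\log_+A}{1-\varrho}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
The increments of $\{Z_t\}$ are orthogonal and $\F_\infty\subset\mathcal{G}_t$, so
\[
\E[L_t]=\E[(h(X_s)-Z_t)^2]\le R_s.
\]
Letting $t\to\infty$ proves the first claim.

Put $M_t:=\phi_{s\mid t}h$. By \eqref{eq:reverse}, $M_\infty=\E[Z_t\mid\F_\infty]$ and $M_t=\E[Z_t\mid\F_t]$. Jensen's inequality gives $\E[(M_\infty-M_t)^2\mid\F_t]\le\sigma_t^2$. Multiplying by $\one_{\{\tau=t\}}$ and summing over $t$, we get, for any stopping time $\tau$,
\[
R_s(\tau)=R_s+\E[(M_\infty-M_\tau)^2]\le R_s+\E[\sigma_\tau^2\one_{\{\tau<\infty\}}].
\]
On $\{\tau<\infty\}$ we have $\sigma_\tau^2\le\eta L_\infty$ for the first rule and $\sigma_\tau^2\le\varepsilon$ for the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Given $\F_t$, the future is an SSM started from $\phi_t$, and the later statistics are those of the objective function $T_t\in L^2(\phi_t)$. It therefore suffices to treat the case where $s=0$, $\F_0$ is trivial, $X_0$ has an arbitrary law, and the observations are $Y_1,\ldots,Y_m$. Below, $t$ ranges over $\{1,\ldots,m\}$, $H:=h(X_0)$, and $C_1,C_2$ depend only on the noise characteristics.

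Put $\delta:=1/(10m)$ and $N_t:=|Y_t-f_t(X_{t-1})|$. Let $\omega$ be the volume of the unit ball. By (i),
\begin{equation}\label{eq:qminus}
\omega r^dq_-(r)\le1,
\end{equation}
so $F(r)\to0$ as $r\to\infty$ by (iii). Since $\Prob(N_t>r)\le\int_{|u|\ge r/2}q_+(|u|)\,\rmd u+F(r/2)$, we can fix $r_*$, depending only on the noise characteristics, with $\Prob(N_t>r_*)\le\delta$. Put $r_{-1}:=0$ and $r_j:=2^j$ for $j\ge0$, and let $\mathsf{B}_{t,j}$ be the open ball of radius $r_j$ about $Y_t$.

\emph{Step 1: the loss controls the local oscillation of $T_t$.}
Fix $\iota>0$ and put $\bar L_t:=L_t+t\iota$, which is $\F_{t-1}$-measurable. By the Cauchy--Schwarz inequality,
\[
W_t:=\frac{(H-Z_t)^2}{\bar L_t}\le\sum_{u=0}^{t-1}\frac{(Z_u-Z_{u+1})^2}{\ell_u+\iota},
\]
so $\E[W_t]\le m$. The function $T_t$ is $\F_{t-1}$-measurable, and hence
\[
\Xi_t:=\E[W_t\mid X_{0:t-1},\F_{t-1}]=\frac1{\bar L_t}\int(H-T_t(z))^2q_t(X_{t-1},z)\,\rmd z
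\]
also has mean at most $m$. In particular, $T_t$ is almost surely locally square integrable. Let $b_t$ be its Lebesgue average over $\mathsf{B}_{t,0}$, which is $\F_t$-measurable.

On $\{N_t\le r_*\}$ we have $q_t(X_{t-1},\cdot)\ge q_-(r_j+r_*)$ on $\mathsf{B}_{t,j}$, so that
\[
\int_{\mathsf{B}_{t,j}}(H-T_t(z))^2\,\rmd z\le\frac{\bar L_t\Xi_t}{q_-(r_j+r_*)}.
\]
Jensen's inequality with $j=0$, followed by $(T_t-b_t)^2\le2(T_t-H)^2+2(H-b_t)^2$, gives on the same event
\begin{equation}\label{eq:local}
(b_t-H)^2\le\frac{\bar L_t\Xi_t}{\omega q_-(1+r_*)},\qquad
\int_{\mathsf{B}_{t,j}}(T_t(z)-b_t)^2\,\rmd z\le\frac{4r_j^d\,\bar L_t\Xi_t}{q_-(r_j+r_*)}.
\end{equation}

\emph{Step 2: the time of closest approach.}
Write $V_u:=Y_u-X_u$ and define, for $j\ge0$,
\[
E_{t,j}:=\{|V_t|<r_j\}\cap\{|V_u|\ge r_{j-1}\text{ for all }u\in\{1,\ldots,m\}\setminus\{t\}\}.
\]
These events cover the sample space: take $t$ minimising $|V_t|$ and $j$ with $r_{j-1}\le|V_t|<r_j$. Put
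\[
J_t:=\bar L_t^{-1}\sum_{j\ge0}\one_{E_{t,j}}(Z_t-b_t)^2.
\]
On $E_{t,j}$, split $H-b_1$ as $(H-Z_t)+(Z_t-b_t)+(b_t-b_1)$. Since $\sigma_m^2\le\Var(H\mid\F_m)\le\E[(H-b_1)^2\mid\F_m]$ and $\bar L_t\le\bar L_m$, we obtain
\begin{equation}\label{eq:split}
\frac{\sigma_m^2}{3\bar L_m}\le\sum_{t=1}^m\E[W_t+J_t\mid\F_m]+\max_t\frac{(b_t-b_1)^2}{\bar L_m}.
\end{equation}

\emph{Step 3: the law of $X_t$ on $E_{t,j}$.}
Let $p_t$ be the density of $Y_t$ given $\F_{t-1}$. Let $\xi_{t,j}$ be the indicator of the event that $|V_u|\ge r_{j-1}$ for $1\le u<t$. By (ii) and the conditional independence of the observations, $\E[\xi_{t,j}]\le F(r_{j-1})^{t-1}$. Likewise, given the states and $\F_t$, the constraints in $E_{t,j}$ with $u>t$ have probability at most $F(r_{j-1})^{m-t}$. For any nonnegative $\F_t$-measurable function $\psi$, Bayes' formula now gives
\begin{align}
\E[\one_{E_{t,j}}\psi(X_t)\mid\F_t]
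&\le\frac{F(r_{j-1})^{m-t}}{p_t(Y_t)}\int_{\mathsf{B}_{t,j}}\E[\xi_{t,j}\,q_t(X_{t-1},z)\mid\F_{t-1}]\,g_t(z,Y_t)\psi(z)\,\rmd z\notag\\
&\le\Gamma_{t,j}\int_{\mathsf{B}_{t,j}}\psi(z)\,\rmd z,\label{eq:bayes}
\end{align}
where
\[
\Gamma_{t,j}:=\bar g\,F(r_{j-1})^{m-t}\,\frac{v_{t,j}(Y_t)}{p_t(Y_t)},\qquad
v_{t,j}(y):=\E\big[\xi_{t,j}\,q_+\big((|y-f_t(X_{t-1})|-r_j)_+\big)\mid\F_{t-1}\big].
\]
On taking the expectation, $p_t$ cancels, and $f_t$ disappears by translation invariance:
\[
\E[\Gamma_{t,j}]\le\bar g\,F(r_{j-1})^{m-1}\int q_+\big((|y|-r_j)_+\big)\,\rmd y\le C_1r_j^dF(r_{j-1})^{m-1}.
\]
For the last inequality, bound the integrand by $q_+(0)$ when $|y|\le2r_j$ and by $q_+(|y|/2)$ otherwise.

Put $\Gamma_t:=\sum_{j\ge0}4r_j^d\,\Gamma_{t,j}/q_-(r_j+r_*)$. If $j\ge1$ and $r_j\ge r_*$, then $q_-(r_j+r_*)\ge q_-(2r_j)$, and (iii) gives $F(r_{j-1})^{m-1}\le c_0^4\,q_-(2r_j)^4$. By \eqref{eq:qminus}, the $j$th term of $\Gamma_t$ then has mean at most a constant times $r_j^{-d}$. Hence $\E[\Gamma_t]\le C_2$. Applying \eqref{eq:bayes} with $\psi=(T_t-b_t)^2$ and then \eqref{eq:local}, we get
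\begin{equation}\label{eq:J}
\E[J_t\mid\F_t]\le\Gamma_t\Xi_t\qquad\text{on }\{N_t\le r_*\}.
\end{equation}

\emph{Step 4: conclusion.}
By the choice of $r_*$ and Markov's inequality, each of the following $5m$ inequalities fails with probability at most $\delta$:
\[
N_t\le r_*,\quad\Xi_t\le\frac m\delta,\quad\Gamma_t\le\frac{C_2}\delta,\quad\E[W_t\mid\F_m]\le\frac m\delta,\quad\E[J_t\mid\F_m]\le\frac{\E[J_t\mid\F_t]}\delta.
\]
For the last one, Markov's inequality is applied conditionally on $\F_t$. They all hold with probability at least $1/2$. In that case \eqref{eq:local}, \eqref{eq:split} and \eqref{eq:J} give $\sigma_m^2\le K\bar L_m$ with
\[
K:=3\left(\frac{m^2}\delta+\frac{C_2m^2}{\delta^3}+\frac{4m}{\delta\omega q_-(1+r_*)}\right).
\]
Thus $\Prob(\sigma_m^2\le K(L_m+m\iota))\ge1/2$, and letting $\iota\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
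The risk bound is part of Proposition~\ref{prop:risk}. Let $A_t$ be the event in Lemma~\ref{lem:poincare}, and put $D_t:=\sigma^2_{t+m}+L_{t+m}-L_t$. Then
\[
\sigma^2_{t+m}\le D_t\left(1-\frac{\one_{A_t}}{K+1}\right),
\]
and $\E[D_t\mid\F_t]\le\sigma_t^2$ by \eqref{eq:super}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contract}
\E[\sigma_{t+m}\mid\F_t]\le\varrho\,\sigma_t,\qquad\varrho:=\sqrt{1-1/(2K+2)}.
\end{equation}

Let $\nu$ be the first time of the form $s+im$, $i\ge1$, such that $A_{s+(i-1)m}$ occurs. It is a stopping time, $\Prob(\nu>s+im)\le2^{-i}$, and $\sigma_\nu^2\le KL_\nu$. By \eqref{eq:contract},
\[
\E[\sigma_{\nu+im}\mid\F_\nu]\le\varrho^i\sqrt{KL_\nu}.
\]
Since $L$ is nondecreasing, $\tau_s(\eta)>\nu+im$ implies $\sigma_{\nu+im}>\sqrt{\eta L_\nu}$. Given $\F_\nu$, this has probability at most $\varrho^i\sqrt{K/\eta}$ by Markov's inequality, and probability zero if $L_\nu=0$. Therefore
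\[
\Prob(\tau_s(\eta)-s>2im)\le2^{-i}+\varrho^i\sqrt{K/\eta},
\]
which is the tail bound. By \eqref{eq:sum}, it gives the bound on the mean lag. Being uniform in $s$ and $h$, it also bounds $\sum_{s\le t}\Prob(\tau_s(\eta)>t)$, the expected number of active estimators.

Finally, $\E[\sigma_{\nu+im}]\le\varrho^i\sqrt{KR_s}$ by Proposition~\ref{prop:risk}. Hence
\[
\Prob(\tilde\tau_s(\varepsilon)-s>2im)\le2^{-i}+\varrho^i\sqrt{KR_s/\varepsilon},
\]
and \eqref{eq:sum} gives the last claim.
\end{proof}

The proof of Theorem~\ref{thm:finite} uses the following lemma. Its first part is a variance version of the belief contraction in \cite{GMR}, where the square root of a R\'enyi-type divergence is contracted.

\begin{lemma}\label{lem:obs}
Consider a stationary model satisfying Assumption~\ref{ass:finite}(i), and put $\varrho:=1-\gamma^2/8$.
\begin{itemize}
\item[(a)] For all $t\ge s$, $\E[\sigma_{t+1}\mid\F_t]\le\varrho\,\sigma_t$.
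\item[(b)] Let $h^{(0)}=h,h^{(1)},\ldots$ be a bounded sequence in $L^2(\chi)$, and put $\mathcal{E}:=\sup_i\E[(h^{(i)}(X_1)-h^{(i+1)}(X_0))^2]$. Then $\E[\sigma_s]\le8\sqrt{\mathcal{E}}/\gamma^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ have any law $\phi$, let $Y\sim\Gk(X,\cdot)$, and let $T=T(X)$ be square integrable. We claim that
\begin{equation}\label{eq:onestep}
\E[\sd(T\mid Y)]\le\varrho\,\sd(T).
\end{equation}
We may assume that $T$ has mean $0$ and variance $1$. Put $a:=\E|T|\le1$ and $N:=\E[T^2\mid Y]$. The signed measure $T\phi$ has mass zero and norm $a$. The signed measure $(T^2-1)\phi$ has mass zero and norm $2\E[(1-T^2)_+]\ge2(1-a)$. By Assumption~\ref{ass:finite}(i),
\[
\E\big|\E[T\mid Y]\big|\ge\gamma a,\qquad\E|N-1|\ge2\gamma(1-a).
\]
The first inequality gives $\E[\Var(T\mid Y)]\le1-\gamma^2a^2$. Next,
\[
(\E|N-1|)^2\le\E[(\sqrt N-1)^2]\,\E[(\sqrt N+1)^2]=4\big(1-(\E\sqrt N)^2\big),
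\]
so the second gives $(\E\sqrt N)^2\le1-\gamma^2(1-a)^2$. Since $\sd(T\mid Y)\le\sqrt N$ and $\max(a,1-a)\ge1/2$, we get $\E[\sd(T\mid Y)]\le\sqrt{1-\gamma^2/4}\le\varrho$.

For (a), apply \eqref{eq:onestep} to $T_{t+1}$ under the predictor and use $\bar\sigma_{t+1}\le\sigma_t$. For (b), put $u_i:=\E[\sd(h^{(i)}(X_0)\mid\F_0)]$. Stationarity, \eqref{eq:onestep} and the triangle inequality give
\[
u_i\le\varrho\,\E[\sd(h^{(i)}(X_1)\mid\F_0)]\le\varrho\,(u_{i+1}+\sqrt{\mathcal{E}}).
\]
As $\sup_iu_i<\infty$, it follows that $\E[\sigma_s]=u_0\le\sqrt{\mathcal{E}}/(1-\varrho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:obs} and Markov's inequality,
\[
\Prob(\tilde\tau_s(\varepsilon)-s>j)\le8\gamma^{-2}\varrho^j\sqrt{\mathcal{E}/\varepsilon}.
\]
In view of \eqref{eq:sum}, it suffices to find a sequence $\{h^{(i)}\}$ with $\mathcal{E}\le\Theta R_s$. This also gives $\sigma_s=0$ when $R_s=0$. We use repeatedly that $(a-c)^2+(a'-c)^2\ge(a-a')^2/2$.

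\emph{Case (b).} Take $h^{(i)}=h$ for all $i$. Revealing all states other than $X_0$ can only reduce the risk. By the Markov property, there is thus a function $\hat h$ with
\[
R_s\ge\E[(h(X_0)-\hat h(X_{-1},X_1,Y_0))^2].
\]
Let $(x,x')$ have law $\chi\otimes\Qk$. The law of $(X_{-1},X_0,X_1)$ dominates $\beta$ times the law of $(x,x,x')$, and also $\beta$ times the law of $(x,x',x')$. Adding the two resulting bounds and using Assumption~\ref{ass:finite}(ii) gives $2R_s\ge\beta\alpha\mathcal{E}/2$.

\emph{Case (a).} Restrict the chain to the support of $\chi$ and put $w(x,x'):=\chi(x)\Qk(x,x')$. Let $\psi_+(x)$ maximise $w(x,\cdot)$, and let $\psi_-(x)$ maximise $w(\cdot,x)$. The step from $x$ to $\psi_+(x)$ has probability at least $1/n$. So does the step from $x$ to $\psi_-(x)$ in the time-reversed chain. Take $h^{(i)}:=h\circ\psi_+^i$.

Fix an edge $(x,x')$ with $w:=w(x,x')>0$, and extend it to a two-sided path by
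\[
z_{-j}:=\psi_-^j(x),\qquad z_{1+j}:=\psi_+^j(x'),\qquad j\ge0.
\]
This path has a period $p_-\le n$ on $j\le1-n$ and a period $p_+\le n$ on $j\ge n$. Put $p:=p_-p_+$ and $j_0:=1-n-p$. The shifted path $\tilde z_j:=z_{j+p}$ agrees with $z$ for $j\le j_0$ and for $j\ge n$. The number of remaining indices is $M:=2n-2+p\le2n^2$.

On the window $\{j_0,\ldots,n\}$, each of $z$ and $\tilde z$ consists of the edge $(x,x')$, backward steps along $\psi_-$ and forward steps along $\psi_+$. Each therefore has probability at least $wn^{-M}$. The two paths have the same endpoints, and the corresponding laws of the $M$ interior observations have a common part of mass at least $\alpha^M$. By stationarity and the Markov property, for $j_0<j<n$,
\[
R_s\ge\E\big[\Var(h(X_j)\mid X_{j_0},X_n,Y_{j_0+1:n-1})\big]\ge\tfrac12\,w\,(\alpha/n)^{M}\big(h(z_{j+p})-h(z_j)\big)^2.
\]
Hence, for every $j$,
\[
|h(z_{j+p})-h(z_j)|\le\theta:=\big(2R_s(n/\alpha)^{2n^2}/w\big)^{1/2}.
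\]
In each residue class modulo $p$, at most $\lceil M/p\rceil\le2n$ of these differences are nonzero.

Let $z^*$ be the $p_-$-periodic sequence that agrees with $z$ for $j\le1-n$. It depends only on $x$. Telescoping to the left in steps of $p$ gives $|h(z_j)-h(z_j^*)|\le2n\theta$ for all $j$. The same bound holds for the path built on the edge $(x,\psi_+(x))$, which has the same $z^*$ and weight at least $w$. Comparing the two paths at $j=i+1$ gives
\[
|h^{(i)}(x')-h^{(i+1)}(x)|\le4n\theta.
\]
Squaring, multiplying by $w$ and summing over at most $n^2$ edges, we obtain
\[
\mathcal{E}\le32n^4(n/\alpha)^{2n^2}R_s\le(n/\alpha)^{5n^2}R_s.\qedhere
\]
\end{proof}

For the lower bounds we record two facts. If $S\in\{-1,1\}$ and $O$ is an observation such that the events $\{S=\pm1,\,O\in\cdot\}$ have densities $\pi_\pm$, then
\begin{equation}\label{eq:binary}
2\int\pi_+\wedge\pi_-\le\E[\Var(S\mid O)]\le\E[\sd(S\mid O)]=2\int\sqrt{\pi_+\pi_-}.
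\end{equation}
Next, let $\{S_t\}$ be the stationary symmetric chain on $\{-1,1\}$ with switching probability $\lambda\in(0,1/2]$ and emission distributions $P_+\ne P_-$. We call this the \emph{switching model}. Lemma~\ref{lem:obs}(b) with $h^{(i)}$ the identity and $\mathcal{E}=4\lambda$, together with the triangle inequality, gives
\begin{equation}\label{eq:switch}
\E[\sd(S_0\mid\F_0)]\le C_3\sqrt\lambda,\qquad\E[\sd(S_0\mid\F_{-1})]\le C_3\sqrt\lambda,
\end{equation}
where $C_3$ depends only on $P_\pm$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
\emph{Step 1: a time-varying model.} Let $X_0=U_0$, $S_t:=\sign X_t$, $X_t=D_tS_{t-1}+U_t$ for $t\ge1$, and $Y_t=X_t+V_t$. The numbers $D_t>0$ are chosen below, and $D_0:=0$. Put $v:=\sigma_U^2+\sigma_V^2$ and $\rho_t:=\E[\Var(S_0\mid Y_{0:t})]$. We show that $\rho_\Delta/\rho_{\Delta+1}$ can be made arbitrarily large.

Write $\mathcal{N}(\cdot\,;\mu,v)$ for the Gaussian density. The joint density of the signs $e_t$ and the observations $y_t$ is a product of factors $k_t(e_{t-1},e_t,y_t)$, where
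\[
k_t(e,e',y):=\int_{e'x>0}\mathcal{N}(x;eD_t,\sigma_U^2)\,\mathcal{N}(y;x,\sigma_V^2)\,\rmd x.
\]
The factor $k_0$ does not depend on its first argument. Clearly $k_t(e,e,y)\le\mathcal{N}(y;eD_t,v)$. For $\theta>0$, the bound $\one_{\{ex<0\}}\le\exp(-\theta D_tex/\sigma_U^2)$ gives
\[
k_t(e,-e,y)\le\exp\left(-\frac{(2\theta-\theta^2)D_t^2}{2\sigma_U^2}\right)\mathcal{N}(y;e(1-\theta)D_t,v).
\]
Consider two sign sequences that are opposite at time $t-1$, and suppose that $i\in\{0,1,2\}$ of them flip at time $t$. The integral over $y$ of the geometric mean of their factors at time $t$ is then at most $\exp(-\kappa_iD_t^2)$, where
\[
\kappa_i:=\frac{i(2\theta-\theta^2)}{4\sigma_U^2}+\frac{(2-i\theta)^2}{8v}
=\frac1{2v}+\frac{i\theta}2\left(\frac1{\sigma_U^2}-\frac1v\right)+\mathcal{O}(\theta^2).
\]
For arbitrary signs, this integral is at most $1$. Note that $\kappa_0=1/(2v)$.

Fix a small $\theta$ and $\zeta\in(0,1)$ such that $\min(\kappa_1,\kappa_2)\ge1/(2v(1-\zeta))$. Set $D_t^2:=A\zeta^t$ for $t\ge1$, where $A$ is large. Then $\kappa_iD_t^2\ge\sum_{u\ge t}D_u^2/(2v)$ for $i=1,2$. In the upper bound of \eqref{eq:binary}, expand $\pi_\pm$ over sign sequences and use the subadditivity of the square root. For each pair of sequences, apply the bounds above up to and including the first flip, if there is one. This gives
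\[
\rho_{\Delta+1}\le2\cdot4^{\Delta+1}\exp\left(-\sum_{t=1}^{\Delta+1}\frac{D_t^2}{2v}\right).
\]

Conversely, given $S_{t-1}=e$ and $Y_t=y$, the state $X_t$ is Gaussian with mean $(\sigma_V^2eD_t+\sigma_U^2y)/v$ and variance $\sigma_U^2\sigma_V^2/v$. Hence $k_t(e,e,y)\ge c\exp(-(D_t+1)^2/(2v))$ for $|y|\le1$, with $c>0$ independent of $A$. Keeping only the two constant sign sequences in the lower bound of \eqref{eq:binary}, we get, as $A\to\infty$,
\[
\rho_\Delta\ge\exp\left(-\sum_{t=1}^{\Delta}\frac{D_t^2}{2v}-\mathcal{O}(\sqrt A)\right).
\]
Thus $\rho_\Delta/\rho_{\Delta+1}\to\infty$. Fix $A$ with $\rho_\Delta>B\rho_{\Delta+1}$.

\emph{Step 2: a stationary model.} Divide $\R$ into $\Delta+2$ cells according to the nearest of the centres $iM$, $0\le i\le\Delta+1$. On cell $i\le\Delta$ put
\[
f(x):=(i+1)M+D_{i+1}\sign(x-iM),
\]
and on cell $\Delta+1$ put $f:=0$. Let $h:=\sign$ on cell $0$ and $h:=0$ elsewhere. Since $f$ is bounded, the chain satisfies Doeblin's condition and has a stationary version.

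Let $M\to\infty$. With probability tending to one, uniformly in the current state, the next state and its observation lie in the next cell, counted cyclically. The stationary probability of each cell therefore tends to $1/(\Delta+2)$. Moreover, given the past and that $X_{s-1}$ lies in cell $\Delta+1$, the law of $(X_{s+t}-tM,Y_{s+t}-tM)_{t=0}^{\Delta+1}$ converges in total variation to that of the model in Step~1.

Revealing $X_{s-1}$ shows that $\liminf R_s(s+\Delta)\ge\rho_\Delta/(\Delta+2)$. Now consider the estimator that returns $0$ unless $Y_s$ lies in cell $0$, and otherwise applies the optimal estimator with lag $\Delta+1$ from Step~1 to the recentred observations. It shows that $\limsup R_s\le\rho_{\Delta+1}/(\Delta+2)$. The claim follows for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Run the switching model on two states with different emission distributions, and let $h(X_0)=S_0$ and $s=0$. As $S_0$ is uniform, the last member of \eqref{eq:binary} is the Hellinger affinity of the two conditional laws of $O$. This affinity is multiplicative over conditionally independent observations, such as $(Y_t)_{t\le0}$ and $(Y_t)_{t>0}$. By reversibility and \eqref{eq:switch}, $R_0\le C_3^2\lambda$.

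For the fixed lag, fix $j\ge1$ and reveal $S_{-j}$. On $\{S_{-j}=-1\}$, compare the path that stays at $-1$ until time $\Delta$ with the $j$ paths whose only switch occurs at a time in $\{1-j,\ldots,0\}$. Let $W$ be the sum of the likelihood ratios of these $j$ paths with respect to the constant one, and let $\E_-$ denote expectation under the constant path. Since $P_+\ll P_-$, we have $\E_-[W]=j$. By \eqref{eq:binary},
\[
R_0(\Delta)\ge(1-\lambda)^{j+\Delta}\,\E_-[\min(1,\lambda W)].
\]
Fatou's lemma gives $\liminf_{\lambda\to0}R_0(\Delta)/\lambda\ge j$. As $j$ is arbitrary, $R_0(\Delta)>BR_0$ for small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}(a)]
Let $X_0$ have the law of the state noise, and put $f(x):=D\sign x$, $h:=\sign$ and $S_0:=\sign X_0$. The constants $c,C'>0$ below depend only on the noise.

For odd $n$, estimate $S_0$ by the majority of the signs of $Y_1,\ldots,Y_n$. This is correct unless some $|U_t|\ge D/2$ or more than half of the $|V_t|$ are at least $D/2$. Since $a_U>a_V$, for fixed $n$ and all large $D$,
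\[
R_0\le4n\,\Prob(|U_1|\ge D/2)+2^{n+2}\,\Prob(|V_1|\ge D/2)^{n/2}\le\exp(-cnD^{a_V}).
\]

Put $j:=\lceil2\Lambda\rceil$, so that $\Prob(\tau\le j)\ge1/2$ whenever $\E[\tau]\le\Lambda$. For large $D$, the event that $|Y_t|\le3D$ for all $t\le j$ has probability at least $3/4$. Consider paths with $\pm X_0\in(0,1)$ and $|U_u|\le1$ for $1\le u\le j$. They stay within $5D$ of such observations, while the density of $Y_{0:t}$ is at most the $(t+1)$th power of the supremum of the density of $V_1$. On this event, therefore, both values of $S_0$ have posterior probability at least $\exp(-C'(j+1)D^{a_V})$ at all times $t\le j$. It follows that
\[
R_0(\tau)=\E[\Var(S_0\mid\F_\tau)]\ge\tfrac14\exp(-C'(j+1)D^{a_V}).
\]
Choose $n$ with $cn>C'(j+1)$ and let $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}(b)]
The coefficients of a linear relation between probability measures sum to zero. Normalising their positive and negative parts gives distributions $\mu_\pm$ on $\mathsf{X}$ with disjoint supports and $\mu_+\Gk=\mu_-\Gk$. Some state $x$ has an emission distribution different from this common law, and we may assume that $\mu_-(x)=0$. For $\theta\in(0,1)$, replace $\mu_+$ by $(1-\theta)\mu_++\theta\delta_x$. The supports remain disjoint, and $P_\pm:=\mu_\pm\Gk$ satisfy $0<\|P_+-P_-\|\le2\theta$.

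Let $\{S_t\}$ switch with probability $\lambda$, and draw $X_t\sim\mu_{S_t}$ conditionally independently. Then $\{X_t\}$ is a stationary Markov chain, $S_t=h(X_t)$ for some $h$, and $(S_t,Y_t)$ is a switching model. Take $s=0$.

Put $m_1:=\E[S_0\mid(Y_t)_{t<0}]$, $m_2:=\E[S_0\mid(Y_t)_{t>0}]$ and $r(\lambda):=\E[m_1^2]$. Then $r(1/2)=0$, and $r(\lambda)\to1$ as $\lambda\to0$ by \eqref{eq:switch}. A filter whose transition probabilities lie in $[\lambda,1-\lambda]$ forgets its initial law at the geometric rate $1-\lambda/(1-\lambda)$, uniformly in the observations \cite[Sec.~4.3]{CMR}. Hence, on $(0,1/2]$, the function $r$ is the locally uniform limit of the continuous functions $\E[\E[S_0\mid Y_{-j:-1}]^2]$. We may therefore choose $\lambda$ with $r(\lambda)=1/2$.

By reversibility, $m_1$ and $m_2$ are independent and identically distributed given $S_0$. From $\E[m_i]=0$ and $\E[S_0m_i]=1/2$ we get $\E[m_i\mid S_0]=S_0/2$, so $\E[m_1m_2]=1/4$. Consequently,
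\[
R_0\le\E\big[(S_0-\tfrac23(m_1+m_2))^2\big]=\tfrac13.
\]

Now let $\E[\tau]\le\Lambda$ and $j\ge1$. The estimator $\one_{\{\tau\le j\}}\phi_{0\mid\tau}h$ is $\F_j$-measurable, takes values in $[-1,1]$, and has risk at most $R_0(\tau)+\Lambda/j$. Outside an event of probability at most $(j+1)\theta$, the observations $Y_{0:j}$ can be coupled with draws from $P_-$ that are independent of $S_0$ and $\F_{-1}$. With such draws no estimator has risk below $1-r(\lambda)=1/2$. As the loss is at most $4$,
\[
R_0(\tau)\ge\tfrac12-\Lambda/j-4(j+1)\theta.
\]
Choosing first $j$ large and then $\theta$ small makes the right-hand side exceed $4/9\ge\frac43R_0$.
\end{proof}

\end{document}
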